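\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\nullv}{\mathbf{0}}
\newcommand{\ball}[2]{{\rm B}[#1;#2]}
\newcommand{\oball}[2]{{\rm B}(#1;#2)}
\newcommand{\lip}[2]{{\rm lip}(#1;#2)}
\newcommand{\lop}[2]{{\rm lop}(#1;#2)}
\newcommand{\Fder}[2]{{\rm D}#1(#2)}

\begin{document}

\title{A short proof of Hadamard's inversion theorem\\ for mappings with strict estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uderzo proved that a continuous self-mapping of $\R^n$ has a Lipschitz inverse
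if at every point it has a strongly regular strict $\mu$-estimator, and the
linear openness bounds of these estimators have infimum greater than $\mu$.
This note proves his theorem, with the same Lipschitz constant, directly from
the definitions. One minimization gives surjectivity and the Lipschitz estimate.
For injectivity, each point $x$ is sent to an arbitrarily chosen nearby solution
$z$ of $f(z)=qf(x)$, with $q$ slightly less than $1$. This step preserves a
compact set, fixes the zeros of $f$, and shrinks a finite chain joining any two
of them. No local inversion theorem, perturbation theorem or lifting of paths
is needed. The global inversion theorem of Arutyunov and Zhukovskiy, on which
the original proof depends, follows in the same way.
\end{abstract}

\noindent{\bf Keywords:} Hadamard's theorem; strict estimator; strong regularity;
linear openness; local contraction; Lipschitz inverse.


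\section{Introduction}

Hadamard's inversion theorem turns local information about a mapping into the
unique solvability of the equation $f(x)=y$ for every $y$. For this to work, the
local information must carry some uniformity, as a familiar example shows.

\begin{example}
The mapping $f(s,t)=e^s(\cos t,\sin t)$ of $\R^2$ into itself has an invertible
derivative everywhere. It is periodic in $t$ and omits the origin, so it is
neither injective nor surjective. Here $\|\Fder{f}{s,t}^{-1}\|=e^{-s}$ is
unbounded.
\end{example}

A bound on the inverse derivative excludes both failures.

\begin{theorem}[Hadamard \cite{Hada06}]   \label{thm:Hadamard}
Let $f:\R^n\longrightarrow\R^n$ and $\kappa>0$ satisfy:
\begin{itemize}
\item[(i)] $f$ is continuously differentiable;
\item[(ii)] $\Fder{f}{x}$ is invertible and $\|\Fder{f}{x}^{-1}\|\le\kappa$ at
each $x\in\R^n$.
\end{itemize}
Then
\begin{itemize}
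\item[(t)] $f$ is bijective;
\item[(tt)] $f^{-1}$ is continuously differentiable and $\kappa$-Lipschitz.
\end{itemize}
\end{theorem}

Versions without differentiability were found by John \cite{John68}, Pourciau
\cite{Pour82} and many later authors (see \cite{AruZhu19,Gutu22,IJLZ25} and the
survey \cite{Gutu17}). In Uderzo's version \cite[Theorem 2.15]{Uder23}, the
derivative gives way to a strict estimator, that is, a mapping which differs
from $f$ locally by a term with a controlled Lipschitz constant. Neither $f$ nor
its estimators need be locally Lipschitz. The proof in \cite{Uder23} uses the
Milyutin--Robinson perturbation theorem and several propositions on metric
injectivity to verify the hypotheses of a theorem of Arutyunov and Zhukovskiy
\cite{AruZhu19}. That theorem, which is quoted, makes the passage from local to
global.

One can also start from the local inversion theorem for estimators
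\cite[Theorem 1E.3]{DonRoc14} and then globalize. Several methods of
globalization are known. The classical one continues local inverses along paths
and applies a monodromy argument \cite{John68,Plas74}. Katriel \cite{Katr94}
uses a mountain pass theorem. Gordon \cite{Gord72} and De Marco, Gorni and
Zampieri \cite{DeGoZa94} study the attraction basins of a flow. Ivanov and
Zlateva \cite{IvaZla23} prove the smooth theorem by a variational principle in a
space of continuous functions. They obtain a continuous right inverse on a
compact set, and conclude with the local inversion theorem and a continuation
along a segment. Their method has recently been adapted to weaker smoothness
assumptions in \cite{HamZla26}. In each of these approaches one has either to
prove a minimax theorem, or to construct a lifting, a flow or a right inverse
and secure its continuity.

The aim of this note is to prove Uderzo's theorem in full without such work. The
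only facts used without proof are elementary consequences of compactness in
$\R^n$: attainment of minima, uniform continuity and the existence of Lebesgue
numbers.

The ingredients have earlier sources. The minimization giving surjectivity is
the usual argument behind Ioffe's regularity criterion and his proof of
Milyutin's theorem (see \cite{Ioff15}). As in \cite{Hiri83}, finite dimension
allows an exact minimum to replace Ekeland's principle. The step
$f(Tx)=qf(x)$ is a discrete counterpart of the auxiliary flow of
\cite[Lemma 2.1]{DeGoZa94}, which is the closest antecedent of the injectivity
proof. Shrinking a finite chain by a uniformly local contraction is Edelstein's
idea \cite{Edel61}. The contribution here, which I have not seen elsewhere, is
the observation that joins these ideas: \emph{any} choice of short steps $T$
preserves an explicit compact set and shrinks fine chains in it, so the flow
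need never be constructed.

Section \ref{Sect:2} contains the injectivity argument. Section \ref{Sect:3}
recalls the necessary definitions and proves Uderzo's theorem. Section
\ref{Sect:4}, which is not needed for that proof, recovers the theorem of
Arutyunov and Zhukovskiy. Section \ref{Sect:5} comments on the scope of the
method.

Throughout, $n\ge1$ and $\|\cdot\|$ is the Euclidean norm or the associated
operator norm. The closed and open balls of center $x$ and radius $r$ are written
$\ball{x}{r}$ and $\oball{x}{r}$, the segment joining $a$ to $b$ is $[a,b]$, and
$\nullv$ is the zero vector. The symbol $\lip{g}{x}$ denotes the infimum of the
numbers $\nu$ such that $g$ is $\nu$-Lipschitz on some neighbourhood of $x$.


\section{A contraction scheme for global inversion}   \label{Sect:2}

The whole passage from local to global is contained in the following statement.

\begin{proposition}   \label{pro:scheme}
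Let $f:\R^n\longrightarrow\R^n$ be continuous and let $\alpha>0$. Assume that:
\begin{itemize}
\item[(i)] for all $x,y\in\R^n$ there is $z\in\R^n$ with $f(z)=y$ and
$\alpha\|z-x\|\le\|y-f(x)\|$;
\item[(ii)] every point has a neighbourhood such that
$\alpha\|u-v\|\le\|f(u)-f(v)\|$ for all $u,v$ in it.
\end{itemize}
Then
\begin{itemize}
\item[(t)] $f$ is bijective;
\item[(tt)] $f^{-1}$ is $\alpha^{-1}$-Lipschitz on $\R^n$.
\end{itemize}
\end{proposition}

\begin{proof}
By (i), both assertions follow once $f$ is shown to be injective. Let
$f(a)=f(b)$. After replacing $f$ with $(f-f(a))/\alpha$, we may assume that
$\alpha=1$ and $f(a)=f(b)=\nullv$. Take $c>0$ so large that the compact set
$$
  K=\{x\in\R^n\ |\ \|x\|+\|f(x)\|\le c\}
$$
contains $[a,b]$. By (ii) and the Lebesgue number lemma, there is
$\delta\in(0,c)$ such that
\begin{equation}   \label{in:unif}
  \|u-v\|\le\|f(u)-f(v)\|\qquad\hbox{whenever } u,v\in K
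  \hbox{ and } \|u-v\|\le3\delta.
\end{equation}
Put $q=1-\delta/c\in(0,1)$. For each $x\in K$, use (i) to choose any point $Tx$
with
\begin{equation}   \label{eq:T}
  f(Tx)=qf(x),\qquad \|Tx-x\|\le(1-q)\|f(x)\|\le\delta.
\end{equation}
Then $Ta=a$ and $Tb=b$. Moreover $T$ maps $K$ into itself, because
$$
  \|Tx\|+\|f(Tx)\|\le\|x\|+(1-q)\|f(x)\|+q\|f(x)\|\le c.
$$

Call $u,v\in K$ \emph{linked} if
$$
  \|u-v\|\le\|f(u)-f(v)\|\le\delta.
$$
If $u,v$ are linked, then so are $Tu,Tv$. Indeed, $\|Tu-Tv\|\le3\delta$ by
(\ref{eq:T}), so (\ref{in:unif}) gives
$$
  \|Tu-Tv\|\le\|f(Tu)-f(Tv)\|=q\|f(u)-f(v)\|\le\delta.
$$
By (\ref{in:unif}) and the uniform continuity of $f$ on $[a,b]$, consecutive
points of a sufficiently fine subdivision $a=x_0,x_1,\dots,x_N=b$ of this segment
are linked. Hence so are consecutive points of $a=T^kx_0,T^kx_1,\dots,T^kx_N=b$,
for every $k\ge1$. It follows that
$$
  \|a-b\|\le\sum_{i=1}^N\|f(T^kx_i)-f(T^kx_{i-1})\|
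  =q^k\sum_{i=1}^N\|f(x_i)-f(x_{i-1})\|.
$$
Letting $k\to\infty$ yields $a=b$.
\end{proof}

\begin{remark}
Some property of the range space has to be used. The mapping
$t\mapsto(\cos t,\sin t)$ from $\R$ onto the unit circle satisfies (i), for $y$
on the circle, and (ii), both with $\alpha=2/\pi$, and it is not injective. In
the proof above, the availability of the single contraction $y\mapsto qy$ takes
the place of simple connectedness.
\end{remark}


\section{Invertibility via strict estimators}   \label{Sect:3}

The following notions are those of \cite{DonRoc14,Uder23}.

\begin{definition}[Linear openness]
A mapping $h:\R^n\longrightarrow\R^n$ is {\it linearly open} around $\bar x$ if,
for some $\tau>0$ and some neighbourhoods $U$ of $\bar x$ and $V$ of $h(\bar x)$,
\begin{equation}   \label{in:lop}
  \oball{h(u)}{\tau r}\cap V\subseteq h(\oball{u}{r}),
  \quad\forall u\in U,\ \forall r>0.
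\end{equation}
The supremum of all such $\tau$ is denoted by $\lop{h}{\bar x}$.
\end{definition}

This property will be used in its metric regularity form: if
$0<\sigma<\lop{h}{\bar x}$, then there are neighbourhoods $U$ of $\bar x$ and $V$
of $h(\bar x)$ such that
\begin{equation}   \label{in:solve}
  \forall u\in U,\ \forall p\in V\quad\exists w:\qquad
  h(w)=p,\quad \sigma\|w-u\|\le\|p-h(u)\|.
\end{equation}
To see this, take $U$ and $V$ from (\ref{in:lop}) for some $\tau>\sigma$. If
$p=h(u)$, let $w=u$. Otherwise apply (\ref{in:lop}) with $r=\|p-h(u)\|/\sigma$.

\begin{definition}[Strong regularity]   \label{def:strreg}
A mapping $h:\R^n\longrightarrow\R^n$ is {\it strongly regular} around $\bar x$
if it is linearly open around $\bar x$ and there are neighbourhoods $U'$ of
$\bar x$ and $V'$ of $h(\bar x)$ such that each point of $V'$ has exactly one
preimage in $U'$.
\end{definition}

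\begin{definition}[Strict $\mu$-estimator]
Let $f,h:\R^n\longrightarrow\R^n$ and $\mu\ge0$. One calls $h$ a
{\it strict $\mu$-estimator} of $f$ at $\bar x$ when $h(\bar x)=f(\bar x)$ and
$\lip{f-h}{\bar x}\le\mu$.
\end{definition}

We can now state and prove the main theorem.

\begin{theorem}[{Uderzo \cite[Theorem 2.15]{Uder23}}]   \label{thm:main}
Let $f:\R^n\longrightarrow\R^n$ and $\mu\ge0$ satisfy:
\begin{itemize}
\item[(i)] $f$ is continuous;
\item[(ii)] at each $x\in\R^n$, $f$ has a strict $\mu$-estimator $h_x$ that is
strongly regular around $x$;
\item[(iii)] $\sigma_f=\inf_{x\in\R^n}\lop{h_x}{x}>\mu$.
\end{itemize}
Then
\begin{itemize}
\item[(t)] $f$ is bijective;
\item[(tt)] $f^{-1}$ is $(\sigma_f-\mu)^{-1}$-Lipschitz on $\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $0<\alpha<\sigma_f-\mu$, and choose $\nu>\mu$ and $\sigma$ with
$\alpha+\nu<\sigma<\sigma_f$. For every $x$, the mapping $f-h_x$ is
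$\nu$-Lipschitz near $x$, and $h_x$ satisfies (\ref{in:solve}) with $\bar x=x$.
We check the two hypotheses of Proposition \ref{pro:scheme}.

\smallskip
\emph{First hypothesis.} Given $x,y\in\R^n$, the continuous coercive function
\begin{equation}   \label{eq:phi}
  \varphi(w)=\|f(w)-y\|+\alpha\|w-x\|
\end{equation}
attains its minimum on $\R^n$ at some $z$. Suppose that $e=y-f(z)\ne\nullv$, and
write $h=h_z$. For small $t\in(0,1)$, (\ref{in:solve}) provides $w$ with
$h(w)=h(z)+te$ and $\sigma\|w-z\|\le t\|e\|$. Then
$$
  f(w)-y=-(1-t)e+(f-h)(w)-(f-h)(z).
$$
If $t$ is small enough, $w$ lies in the neighbourhood of $z$ on which $f-h$ is
$\nu$-Lipschitz, and so
$$
  \varphi(w)\le\varphi(z)-t\|e\|+(\alpha+\nu)\|w-z\|
  \le\varphi(z)-\Bigl(1-\frac{\alpha+\nu}{\sigma}\Bigr)t\|e\|<\varphi(z).
$$
This contradiction shows that $f(z)=y$. Therefore
$\alpha\|z-x\|=\varphi(z)\le\varphi(x)=\|y-f(x)\|$.

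\smallskip
\emph{Second hypothesis.} Given $x$, write $h=h_x$. The mapping $h=f-(f-h)$ is
continuous at $x$. Hence, in the notation of Definition \ref{def:strreg},
$W=U'\cap h^{-1}(V')$ is a neighbourhood of $x$ on which $h$ is injective. For
$u,v$ near $x$, (\ref{in:solve}) provides $w$ with
$$
  h(w)=h(v),\qquad \sigma\|w-u\|\le\|h(v)-h(u)\|.
$$
The inequality forces $w\to x$ as $u,v\to x$. Thus, for all $u,v$ close enough to
$x$, both $v$ and $w$ lie in $W$, so $w=v$ and
$$
  \|f(u)-f(v)\|\ge\|h(u)-h(v)\|-\nu\|u-v\|\ge(\sigma-\nu)\|u-v\|\ge\alpha\|u-v\|.
$$

\smallskip
By Proposition \ref{pro:scheme}, $f$ is bijective and $f^{-1}$ is
$\alpha^{-1}$-Lipschitz. Letting $\alpha\uparrow\sigma_f-\mu$ gives (tt). (In
particular $\sigma_f$ is finite, since $f^{-1}$ is not constant.)
\end{proof}

\begin{remark}
Each of the two verifications involves one estimator at a time, so $\nu$ and
$\sigma$ may depend on the point. Consequently $h_x$ may be a strict
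$\mu_x$-estimator with variable $\mu_x$. The conclusions then hold with
$\sigma_f-\mu$ replaced by $\inf_x\,(\lop{h_x}{x}-\mu_x)$, provided this infimum
is positive. The lower bound on $\|h(u)-h(v)\|$ obtained in the second
verification is a known property of strongly regular mappings (compare
\cite[Proposition 3G.1]{DonRoc14} and \cite[Proposition 2.14]{Uder23}).
\end{remark}

\begin{example}[The smooth case]
Under the hypotheses of Theorem \ref{thm:Hadamard}, let
$h_x(u)=f(x)+\Fder{f}{x}[u-x]$. By the mean value inequality, $h_x$ is a strict
$0$-estimator of $f$ at $x$. Being a bijection with a $\kappa$-Lipschitz inverse,
it is strongly regular and $\lop{h_x}{x}\ge1/\kappa$. Theorem \ref{thm:main} then
gives the global part of Hadamard's theorem: $f$ is bijective and $f^{-1}$ is
$\kappa$-Lipschitz.
\end{example}


\section{Invertibility via pointwise covering}   \label{Sect:4}

All the global inversion results of \cite{Uder23} are ultimately deduced from
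\cite[Theorem 2.2]{AruZhu19}. That theorem, in the form quoted in \cite{Uder23},
is also a quick consequence of Proposition \ref{pro:scheme}.

\begin{definition}
For $\beta>0$, a mapping $f:\R^n\longrightarrow\R^n$ is
{\it $\beta$-covering at $x$} if the inclusion
$\ball{f(x)}{\beta r}\subseteq f(\ball{x}{r})$ holds for a sequence of positive
radii $r$ tending to $0$.
\end{definition}

\begin{theorem}[Arutyunov and Zhukovskiy \cite{AruZhu19}]   \label{thm:AZ}
Let $f:\R^n\longrightarrow\R^n$ and $\beta>0$ satisfy:
\begin{itemize}
\item[(i)] $f$ is continuous;
\item[(ii)] every point has a neighbourhood on which $f$ is injective;
\item[(iii)] $f$ is $\beta$-covering at every point.
\end{itemize}
Then
\begin{itemize}
\item[(t)] $f$ is bijective;
\item[(tt)] $f^{-1}$ is $\beta^{-1}$-Lipschitz on $\R^n$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $0<\alpha<\beta$. Given $x$ and $y$, let $z$ minimize the function
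(\ref{eq:phi}). If $e=y-f(z)\ne\nullv$, then (iii) provides
$r\in(0,\|e\|/\beta]$ and $w\in\ball{z}{r}$ with $f(w)=f(z)+\beta re/\|e\|$. This
gives $\varphi(w)\le\varphi(z)-\beta r+\alpha r<\varphi(z)$, which is impossible.
So $f(z)=y$, and the inequality $\varphi(z)\le\varphi(x)$ gives the first
hypothesis of Proposition \ref{pro:scheme}.

In particular, for any $u,v$ there is $w$ with $f(w)=f(v)$ and
$\alpha\|w-u\|\le\|f(v)-f(u)\|$. As $u$ and $v$ tend to a given point, so does
$w$. By (ii), $w=v$ for all $u,v$ close enough to that point, which gives the
second hypothesis. Apply Proposition \ref{pro:scheme} and let
$\alpha\uparrow\beta$.
\end{proof}

\begin{remark}
The first paragraph of this proof passes from pointwise to global covering. As
reported in \cite[Remark 1]{Uder23}, the proof in \cite{AruZhu19} opens with the
same reduction, made there through a condition of Caristi type.
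\end{remark}


\section{Conclusions}   \label{Sect:5}

Global inversion via strict estimators reduces to two inequalities for $f$: a
global bound on the distance to a solution of $f(z)=y$, and a local lower bound
on increments. The first supplies the steps $T$ and keeps them in a compact set.
The second makes these steps shrink chains. The resulting proof retains the
hypotheses and the Lipschitz constant of \cite{Uder23}, and quotes no local or
global inversion theorem. Finite dimension, which is part of the statement, is
used for the existence of a minimizer of $\varphi$ and for the compactness of
$K$. The argument therefore does not replace the methods of
\cite{DeGoZa94,IvaZla23,John68,Plas74} in infinite-dimensional Banach spaces.


\end{document}
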